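# A square-root law for the cost of estimating the effects of deterministic modified treatment policies with memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A modified treatment policy may assign treatment using all the natural values of treatment generated so far. With $K$ treatment levels and $\tau$ timepoints, the available efficient estimators for a general policy of this kind sum over $K^\tau$ sequences of natural values. This paper determines how much of that computation is necessary. We consider deterministic policies, fixed $K$, bounded outcomes, and inverse probability weights with bounded second moment. With known treatment probabilities, the minimax error of estimators that use $n$ observations and $N$ evaluations of the policy is of order

$$n^{-1/2}+\exp\left[-\{1+o(1)\}\frac{(\log N)^2}{(6+4\sqrt2)\,v\tau}\right]$$

whenever $\sqrt\tau+\log n\ll\log N\ll\tau$. Here $v>0$ bounds the average conditional variance of the log treatment probabilities. For $\tau\gg\log n$, the worst-case cost of $\sqrt n$-consistency is therefore $\exp[\{1+\sqrt2+o(1)\}\sqrt{v\tau\log n}]$ evaluations. A beam search attains this bound without using any structure of the policy. Under regularity and product-rate conditions on the nuisance estimates, its doubly robust version has the efficient influence function. Finally, if one-way permutations secure against polynomial-size circuits exist, no polynomial-time estimator is uniformly consistent with polynomially many observations, even when it can read the code of the policy.

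## 1 Introduction

Modified treatment policies define causal effects by changing the treatment that a patient would otherwise have received (Díaz and van der Laan, 2012; Haneuse and Rotnitzky, 2013; Richardson and Robins, 2013; Young et al., 2014). Díaz et al. (2023) gave efficient estimators for longitudinal policies that use the current natural value of treatment. Díaz et al. (2026) extended them to generalized longitudinal modified treatment policies (G-LMTPs), which may use the whole sequence of natural values, as policies that delay or withhold treatment do.

The extension has a computational price. To weight an observed treatment sequence, one must find the natural sequences that the policy would have turned into it. Díaz et al. (2026) do this with an augmented dataset whose size is exponential in the number of timepoints $\tau$, unless the policy uses only a few natural values. They list algorithms that scale to long follow-up as an open problem. Long follow-up can also make the weights so variable that no estimator works. The question is thus how much computation is needed when overlap is good, so that the data do determine the effect accurately.

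We answer this question for deterministic policies with finitely many treatment levels, bounded outcomes, and weights with bounded second moment. For known treatment probabilities, Theorem 1 gives the minimax error as a function of the number of evaluations of the policy, including the constant in the exponent. When $\tau\gg\log n$, the exponent $\tau\log K$ of enumeration can be replaced by $(1+\sqrt2)\sqrt{v\tau\log n}$, and by nothing smaller. The cost is governed by the variance $v$ of the log treatment probabilities, and their entropy plays no role. The optimal algorithm keeps only the heaviest natural sequences at each time. Theorems 3 and 4 show that it also works with estimated treatment probabilities and, under conditions on the nuisance estimates, loses no efficiency. Theorem 2 shows, under a standard cryptographic assumption, that access to the code of the policy does not make the problem polynomial.

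Lower bounds for evaluating history-dependent policies have been proved in partially observed decision processes (Zhang and Jiang, 2025; Jajoo, 2026; Luo et al., 2026). Those bounds concern sample size, in problems where importance weighting itself fails. In our problem it succeeds, and the difficulty is to compute the weight.

Several of our tools come from other fields. Beam search is the M-algorithm of sequential coding (Anderson and Mohan, 1984). The variance of log probabilities governs second-order terms in source coding and in the conversion of one distribution to another (Hayashi, 2008; Kumagai and Hayashi, 2017). Square-root laws for hidden information are familiar from covert communication (Bash et al., 2013). Our lower bound uses the branching random walk martingale (Biggins, 1977). Its last stage, which outputs a hash of randomness accumulated earlier, resembles the watermarks of Christ et al. (2024). To our knowledge, the trade-off proved here is new. Proofs are in the Supplementary Materials.

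## 2 Notation and definition of causal effects

We observe $n$ independent copies of $Z=(L_1,A_1,\ldots,L_\tau,A_\tau,Y)\sim P$. The covariates $L_t$ are arbitrary Euclidean vectors, the treatment $A_t$ lies in a set $\mathcal A$ of size $K$, and $Y\in[0,1]$. Overbars denote histories. We write $H_t=(\bar A_{t-1},\bar L_t)$, $H_{\tau+1}=Z$, and $g_t(a\mid h)=P(A_t=a\mid H_t=h)$. The empirical distribution is $P_n$, the $L_2(P)$ norm is $\|\cdot\|$, and $E$ is expectation under $P$. In asymptotic statements, $\tau$, $P$ and the policy may all change with $n$.

### 2.1 Policies that depend on the sequence of natural values

A G-LMTP is a sequence of deterministic functions $d_t(\bar s_t,h_t)\in\mathcal A$, where $\bar s_t$ is the sequence of natural values. Let $Q$ be the law of $(\bar S_\tau,Z)$ generated as follows. Each $L_t$, and $Y$, is drawn from its conditional law under $P$ given the preceding treatments and covariates. At time $t$, a natural value $S_t$ is drawn from $g_t(\cdot\mid H_t)$, and the treatment is $A_t=d_t(\bar S_t,H_t)$.

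**Assumption 1 (Positivity).** At every step of this construction, $g_t(A_t\mid H_t)>0$ almost surely.

Our parameter is $\theta=E_Q(Y)$. By Theorem 1 of Díaz et al. (2026), it is the mean counterfactual outcome under Assumption 1 and strong sequential randomization. The latter requires that, in a structural equation model, the error of $A_t$ be independent of the errors of all later variables given $H_t$.

### 2.2 Weights, overlap and varentropy

Define the weight of a natural sequence, and the total weight, by

$$\omega_t(\bar s_t)=\prod_{u=1}^t\mathbb 1\{A_u=d_u(\bar s_u,H_u)\}\frac{g_u(s_u\mid H_u)}{g_u(A_u\mid H_u)},\qquad W_t=\sum_{\bar s_t}\omega_t(\bar s_t).$$

**Lemma 1 (Change of measure).** *Under Assumption 1, for $0\le t\le\tau$ and any bounded or nonnegative $f$,*

$$E\sum_{\bar s_t}\omega_t(\bar s_t)f(\bar s_t,H_{t+1},A_{t+1})=E_Qf(\bar S_t,H_{t+1},S_{t+1}),$$

*where the last argument is absent if $t=\tau$. In particular, $W_t$ is the likelihood ratio of $(A_t,H_t)$ under $Q$ and $P$, and is a $P$-martingale.*

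**Assumption 2 (Overlap).** $E(W_\tau^2)\le C$.

Under Assumption 2, the inverse probability weighted estimator $P_n(W_\tau Y)$ has root mean squared error at most $\sqrt{C/n}$, whatever the length of follow-up.

The *varentropy* of a mass function $g$ is the variance of $\log g(A)$ for $A\sim g$. It is zero exactly when $g$ is uniform on its support, and it is bounded by a constant that depends only on $K$. The next condition therefore always holds for some $v$.

**Assumption 3 (Varentropy).** $\sum_{t=1}^\tau\operatorname{Var}\{\log g_t(A_t\mid H_t)\mid H_t\}\le v\tau$ almost surely.

## 3 Optimality theory

### 3.1 The trade-off between accuracy and computation

**Definition 1.** An *estimator with budget $N$* is a possibly randomized procedure that is given the data and $g_1,\ldots,g_\tau$, and that learns about the policy through at most $N$ evaluations of $d_t(\bar s_t,h_t)$. The arguments may be chosen adaptively and need not occur in the data. Its other computations are unrestricted. We write

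$$\mathcal R(n,\tau,N)=\inf_{\hat\theta}\ \sup_{(P,d)}E|\hat\theta-\theta|,$$

where $\hat\theta$ has budget $N$ and $(P,d)$ satisfies Assumptions 1–3.

**Theorem 1 (Minimax error under a budget).** *Fix $C>1$ and a non-uniform mass function $g>0$ on $\mathcal A$, and let $v$ be its varentropy. Consider any sequence of triples $(n,\tau,N)$ with $\tau\to\infty$, $\sqrt\tau+\log n=o(\log N)$ and $\log N=o(\tau)$. Put*

$$x_N=\frac{(\log N)^2}{(6+4\sqrt2)\,v\tau}.$$

*Then, for a universal constant $c>0$,*

$$\max\left\{cn^{-1/2},\,e^{-\{1+o(1)\}x_N}\right\}\le\mathcal R(n,\tau,N)\le\sqrt{C/n}+e^{-\{1-o(1)\}x_N}.$$

*The upper bound is attained by the beam search of §4. The lower bound holds even for trials in which the treatments are drawn independently from $g$ and the only covariate is a binary baseline variable.*

**Corollary 1 (Thresholds).** *Let $C$ and $v$ be as in Theorem 1, and let $n,\tau\to\infty$.*

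1. *Suppose $\tau/\log n\to\infty$ and $\log N\sim\kappa\sqrt{v\tau\log n}$. If $\kappa>1+\sqrt2$, then $\mathcal R$ is of order $n^{-1/2}$. If $0<\kappa<1+\sqrt2$, then $\mathcal R=n^{-\kappa^2/(6+4\sqrt2)+o(1)}$, which is polynomially larger.*
2. *A budget polynomial in $n\tau$ can give $\mathcal R=O(n^{-1/2})$ if and only if $\tau=O(\log n)$.*
3. *If $\log n=O(\sqrt\tau)$, then $\mathcal R\to0$ if and only if $\log N/\sqrt\tau\to\infty$.*

The square root has a simple source. The quantity $-\log\omega_t(\bar S_t)$ is the negative log probability of the natural sequence minus that of the assigned sequence. Both terms are typically of order $t$. Overlap forces the assigned sequence to look like a draw from the treatment mechanism, so the two terms have the same center and only their fluctuations remain.

The first term exceeds its center by $\sqrt{v\tau\log n}$ with $Q$-probability at most about $n^{-1/2}$. The second falls below its center by $\sqrt{2v\tau\log n}$ with $P$-probability at most about $n^{-1}$, and hence, by overlap, with $Q$-probability at most about $n^{-1/2}$. Sequences lighter than $\exp\{-(1+\sqrt2)\sqrt{v\tau\log n}\}$ can therefore be ignored, and there cannot be many heavier ones. The lower bound constructs a policy that uses up both fluctuations at once while preserving overlap.

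### 3.2 Policies whose code is available

Definition 1 treats the policy as a subroutine. The next result lets the estimator inspect it. A *one-way permutation* is a length-preserving permutation of binary strings, computable in polynomial time, that polynomial-size circuits invert at a uniform input with only negligible probability.

**Theorem 2 (Hardness for explicit policies).** *Assume that a one-way permutation exists. There is a constant $C$ such that, for infinitely many $\tau$, there are a G-LMTP and two laws $P_0,P_1$ with the following properties.*

1. *There are no covariates. Treatments are binary and independent, with the same known probabilities in $\{1/4,1/2\}$ under both laws. Assumptions 1 and 2 hold.*
2. *The policy is computed by a circuit of size polynomial in $\tau$.*
3. *Any estimator computed by circuits of size polynomial in $\tau$, given this circuit and polynomially many observations, has $|\hat\theta-\theta|\ge1/5$ with probability at least $1/2-o(1)$ under one of the two laws.*

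In these trials, inverse probability weighting with full enumeration has root mean squared error at most $\sqrt{C/n}$.

## 4 Estimation and statistical inference

We now allow a working treatment mechanism $g'$, such as an estimate from a separate sample, which is positive wherever the true mechanism is. Primes on $\omega_t$ and $W_t$ mean that $g'$ replaces the true mechanism.

### 4.1 Beam search over natural sequences

Fix a width $M$. For each subject, start from the set $\mathcal B_0$ containing only the empty sequence, and repeat the following for $t=1,\ldots,\tau$.

**Step 1.** Extend each sequence in $\mathcal B_{t-1}$ by each $s_t\in\mathcal A$.

**Step 2.** Evaluate $d_t$ at each extension, update its weight $\omega_t'$, and delete those of weight zero.

**Step 3.** Let $\mathcal B_t$ contain the $M$ heaviest remaining sequences, or all of them if there are fewer. Break ties lexicographically.

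This takes at most $n\tau KM$ evaluations of the policy. The remaining work consists of updating and sorting the weights. The beam $\mathcal B_t$ is a function of $(A_t,H_t)$, so it is also defined under $Q$. Let $\sigma$ be the first $t$ with $\bar S_t\notin\mathcal B_t$, and put $\sigma=\tau+1$ if there is none. The *lost mass* is $\rho=Q(\sigma\le\tau)$.

**Theorem 3 (Lost mass).** *Let Assumptions 1 and 2 hold. Suppose that, for constants $R,B\ge1$ and $v>0$, almost surely and for all $t$,*

$$g_t\le Rg_t',\qquad E(W_t')\le B,\qquad\sum_{u=1}^\tau\operatorname{Var}\{\log g_u'(A_u\mid H_u)\mid H_u\}\le v\tau.\tag{1}$$

*If $0<\lambda\le1/6$ and $\log M\ge(1+\sqrt2+\lambda)\lambda v\tau+\log(\tau B)$, then*

$$\rho\le(1+\sqrt{2C})\exp\left(-\tfrac12\lambda^2v\tau+100RK\lambda^3\tau\right).$$

The theorem does not require $g'$ to be consistent. If $g'$ is the true mechanism, (1) holds with $R=B=1$ under Assumption 3. In that case Lemma 1 also shows that the total weight discarded in Step 3 has expectation $\rho$. Its sample average is thus a diagnostic for the choice of $M$, available at no extra cost.

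### 4.2 Doubly robust estimator

The sequential regressions of Díaz et al. (2026) start from $q_{\tau+1}=Y$ and are given by

$$m_t(\bar s_t,a,h)=E\{q_{t+1}(\bar s_t,A_{t+1},H_{t+1})\mid A_t=a,H_t=h\},$$

$$q_t(\bar s_{t-1},s_t,h)=m_t(\bar s_t,d_t(\bar s_t,h),h).$$

Off the support of $P$, they take arbitrary values in $[0,1]$. Let $\Delta_t(\bar s_t)=q_{t+1}(\bar s_t,A_{t+1},H_{t+1})-m_t(\bar s_t,A_t,H_t)$. Their Corollary 1 states that the nonparametric efficient influence function is $\varphi-\theta$, where

$$\varphi=q_1(A_1,H_1)+\sum_{t=1}^\tau\sum_{\bar s_t}\omega_t(\bar s_t)\Delta_t(\bar s_t).$$

For working regressions $m_t'$ with values in $[0,1]$, define $q_t'$ and $\Delta_t'$ by the same substitutions, with $q'_{\tau+1}=Y$. Write $\eta'=(g',m')$, write $\eta$ for the true value, and let

$$\varphi_{\mathcal B}(\eta')=q_1'(A_1,H_1)+\sum_{t=1}^\tau\sum_{\bar s_t\in\mathcal B_t}\omega_t'(\bar s_t)\Delta_t'(\bar s_t).$$

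The *beam estimator* $\hat\theta$ is the sample average of $\varphi_{\mathcal B}(\hat\eta)$, cross-fitted over a fixed number of folds of nearly equal size. Finally, let $b_t(\bar s_t)=E\{\Delta_t'(\bar s_t)\mid A_t,H_t\}$ and

$$\operatorname{Rem}(\eta')=\sum_{t=1}^\tau E\sum_{\bar s_t\in\mathcal B_t}\{\omega_t'(\bar s_t)-\omega_t(\bar s_t)\}\,b_t(\bar s_t).$$

**Theorem 4 (Expansion and efficiency).** *Let Assumption 1 hold.*

*(a) For any $\eta'$, and a beam built from any working mechanism,*

$$E\varphi_{\mathcal B}(\eta')-\theta=\operatorname{Rem}(\eta')+E_Q\left[\mathbb 1\{\sigma\le\tau\}(m'_\sigma-m_\sigma)(\bar S_\sigma,A_\sigma,H_\sigma)\right].$$

*The last term is at most $\rho$ in absolute value.*

*(b) Let $K,C,R,v$ be fixed, let Assumption 2 hold, and let $n\to\infty$ with $\tau/\log n\to\infty$. Suppose that, in each fold:*

- *with probability tending to one, $\hat g$ satisfies (1) for a deterministic $B$ with $\log B=o(\sqrt{\tau\log n})$;*
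- *with all beams built from $\hat g$, $\operatorname{Rem}(\hat\eta)=o_P(n^{-1/2})$ and $\|\varphi_{\mathcal B}(\hat\eta)-\varphi_{\mathcal B}(\eta)\|=o_P(1)$.*

*If $\log M\ge\kappa\sqrt{v\tau\log n}$ for a fixed $\kappa>1+\sqrt2$, then*

$$\hat\theta-\theta=P_n(\varphi-\theta)+o_P(n^{-1/2}).$$

Thus $\sqrt n(\hat\theta-\theta)$ has the same limit law, when one exists, as the fully enumerated estimator with the true nuisance functions. The remainder vanishes if either the treatment mechanism or the regressions are correct. By the Cauchy–Schwarz inequality it has the product bound

$$|\operatorname{Rem}(\eta')|\le\sum_{t=1}^\tau\Big\{E\sum_{\mathcal B_t}\frac{(\omega_t'-\omega_t)^2}{\omega_t'}\Big\}^{1/2}\Big\{E\sum_{\mathcal B_t}\omega_t'b_t^2\Big\}^{1/2}.$$

The second expectation is the excess risk of $m_t'$ in the least squares regression of $q_{t+1}'$ on $(\bar s_t,A_t,H_t)$, with weights $\omega_t'$, over the rows in the beam. The regressions can therefore be fitted backward in time on at most $nM$ rows each, and no step needs the full augmented dataset.

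### 4.3 Problems that need less computation

Theorem 1 describes the worst case, and beam search is exact at a much smaller width for simple policies. A lag $d_t=s_{t-k}$ leaves at most $K^k$ sequences of positive weight. The policy of Díaz et al. (2026) that withholds the first indicated binary treatment leaves at most $\tau+1$.

The design also matters. If every $g_t(\cdot\mid H_t)$ is known and uniform on its support, all positive weights equal one. Doob's inequality and Assumption 2 then give $\rho\le Q(\max_tW_t>M)\le C/M$. In such balanced trials, a width of order $\sqrt n$ gives $\sqrt n$-consistency for every policy satisfying Assumptions 1 and 2.

A stronger form of overlap also makes the cost polynomial. Replace Step 3 by rejection control (Liu et al., 1998). An extension whose current weight $w$ is below $1/\tau$ is kept with probability $\tau w$, independently of the others, and is then given weight $1/\tau$. Heavier extensions are kept unchanged. Let $\tilde W$ be the final total weight. For $\omega_t(\bar s_t)>0$, let

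$$W_{t:\tau}(\bar s_t)=\sum_{s_{t+1},\ldots,s_\tau}\omega_\tau(\bar s_\tau)/\omega_t(\bar s_t).$$

**Proposition 1 (Overlap given the natural history).** *Let Assumption 1 hold and let the treatment mechanism be known. Suppose that $E\sum_{\bar s_t}\omega_t(\bar s_t)W_{t:\tau}(\bar s_t)^2\le C_*$ for $t=0,\ldots,\tau$. Then $P_n(\tilde WY)$ is unbiased for $\theta$, has variance at most $2C_*/n$, and uses at most $nK\tau^2$ evaluations in expectation.*

At $t=0$ the condition is Assumption 2. The hard policies of §3 therefore have good overlap overall, but poor overlap once their natural history is revealed.

## 5 Conclusion

For deterministic G-LMTPs with finitely many treatment levels and bounded overlap, enumeration is unnecessary in long follow-up. The logarithm of the required number of policy evaluations grows as the square root of the horizon, and beam search achieves the best constant.

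The results have limits. The lower bounds use artificial policies: they constrain general-purpose methods and say nothing against a particular clinical policy. The exact constant is proved for subroutine access, while for explicit policies we exclude only polynomial time. The nuisance conditions of Theorem 4(b) are assumed, and become more demanding as $\tau$ grows. Determinism is essential, because policies with private randomization can require exponentially many evaluations (Remark S1). The best constant under uniformly bounded total weights, and the cost for useful classes of policies with continuous treatments, remain open.

---

# Supplementary Materials

## S1 Change of measure (Lemma 1)

For $t=0$ the identity is the definition of $Q$. Suppose it holds at $t-1$. The conditional law of $(H_{t+1},A_{t+1})$ given $(A_t,H_t)$ under $P$ equals that of $(H_{t+1},S_{t+1})$ given $(\bar S_t,A_t,H_t)$ under $Q$. It therefore suffices to treat functions $f(\bar s_t,A_t,H_t)$.

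Abbreviate $d_t=d_t(\bar s_t,H_t)$. Averaging over $A_t$ given $H_t$ turns the left side into

$$E\sum_{\bar s_{t-1}}\omega_{t-1}(\bar s_{t-1})\sum_{s_t}g_t(s_t\mid H_t)\mathbb 1\{g_t(d_t\mid H_t)>0\}f(\bar s_t,d_t,H_t).$$

By the induction hypothesis this is $E_Q[\mathbb 1\{g_t(A_t\mid H_t)>0\}f(\bar S_t,A_t,H_t)]$. The indicator equals one by Assumption 1. ∎

With Assumption 2, the Cauchy–Schwarz inequality gives, for every event $\mathcal E$ determined by $Z$,

$$Q(\mathcal E)\le\{C\,P(\mathcal E)\}^{1/2}.\tag{S1}$$

## S2 Lost mass (Theorem 3)

Define

$$\iota_t(s)=-\log g_t'(s\mid H_t)+\sum_ag_t(a\mid H_t)\log g_t'(a\mid H_t),$$

and let $v_t$ be its variance under $g_t(\cdot\mid H_t)$. We first bound its moment generating function, suppressing $t$ and $H_t$.

The mean of $1/g'$ under $g$ is at most $RK$. By Jensen's inequality, $|\iota(s)|\le\log\{1/g'(s)\}+\log(RK)$, and so $\sum_sg(s)e^{|\iota(s)|/2}\le RK$. Now use $e^y\le1+y+y^2/2+|y|^3e^{|y|}/6$ and $|\iota|^3/6\le64e^{|\iota|/4}$. For $|u|\le1/4$ these give

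$$\sum_sg_t(s\mid H_t)e^{u\iota_t(s)}\le\exp(u^2v_t/2+64RK|u|^3).\tag{S2}$$

Put $X_t=\sum_{j\le t}\iota_j(S_j)$ and $U_t=\sum_{j\le t}\iota_j(A_j)$. The centering terms cancel, so under $Q$,

$$\omega_t'(\bar S_t)=\exp(U_t-X_t).$$

Given the past, $S_t$ has law $g_t$ under $Q$, and $A_t$ has law $g_t$ under $P$. Hence (S2) gives exponential supermartingales for $X_t$ under $Q$ and for $U_t$ under $P$. The bound $\sum_tv_t\le v\tau$ holds under both laws, by (S1).

Let $\epsilon=\exp(-\lambda^2v\tau/2+100RK\lambda^3\tau)$. Ville's maximal inequality, with $u=\lambda$ and $u=-\sqrt2\lambda$, yields

$$Q\Big(\max_tX_t>\lambda v\tau\Big)\le\epsilon,\qquad P\Big(\min_tU_t<-\sqrt2\lambda v\tau\Big)\le\epsilon^2.$$

For $z=\tau Be^{\lambda^2v\tau}$, Markov's inequality gives $P(\max_tW_t'\ge z)\le\epsilon^2$. By (S1), the union of these three events has $Q$-probability at most $(1+\sqrt{2C})\epsilon$.

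Suppose that $\sigma=t\le\tau$ and that neither of the first two events occurs. Then $M$ sequences are at least as heavy as $\bar S_t$, so

$$W_t'\ge M\omega_t'(\bar S_t)\ge Me^{-(1+\sqrt2)\lambda v\tau}\ge z.$$

Thus the third event occurs, and $\{\sigma\le\tau\}$ lies in the union. ∎

## S3 Properties of the estimators (Theorem 4 and Proposition 1)

**Proof of Theorem 4(a).** Under $Q$, put $V_t'=m_t'(\bar S_t,A_t,H_t)$ and $V'_{\tau+1}=Y$. Define $V_t$ in the same way from the true regressions.

Every member of $\mathcal B_t$ extends a member of $\mathcal B_{t-1}$, so $\bar S_t\in\mathcal B_t$ if and only if $\sigma>t$. Lemma 1 gives $Eq_1'(A_1,H_1)=E_QV_1'$ and

$$E\sum_{\mathcal B_t}\omega_t\Delta_t'=E_Q[\mathbb 1\{\sigma>t\}(V'_{t+1}-V_t')].$$

Summing over $t$, we obtain $E\varphi_{\mathcal B}(\eta')=\operatorname{Rem}(\eta')+E_QV'_\sigma$.

Since $E(\Delta_t\mid A_t,H_t)=0$, Lemma 1 also shows that $V_t$ is a $Q$-martingale for the filtration generated by $(\bar S_t,A_t,H_t)$. Optional stopping gives $\theta=E_QV_\sigma$. Subtracting proves the claim. ∎

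**Proof of Theorem 4(b).** Work in one fold, let $P_n$ refer to that fold, and condition on a training sample for which (1) holds.

Apply Theorem 3 with $\lambda=\kappa'\sqrt{\log n/(v\tau)}$, where $1<\kappa'<\kappa/(1+\sqrt2)$. Since $\lambda\to0$ and $\log(\tau B)=o(\sqrt{\tau\log n})$, the condition on $M$ holds for large $n$. It follows that $\rho\le n^{-1/2-2\delta}$ for some fixed $\delta>0$ and all large $n$.

Let $\xi_t=\sum_{\bar s_t\notin\mathcal B_t}\omega_t\Delta_t$. Part (a) gives $E\varphi_{\mathcal B}(\eta)=\theta$, and therefore

$$P_n\{\varphi_{\mathcal B}(\hat\eta)-\varphi\}=(P_n-P)\{\varphi_{\mathcal B}(\hat\eta)-\varphi_{\mathcal B}(\eta)\}+\{E\varphi_{\mathcal B}(\hat\eta)-\theta\}-P_n\sum_t\xi_t.$$

The first term is $o_P(n^{-1/2})$ by Chebyshev's inequality. So is the second, by part (a).

For the third, take $z=n^{1/2+\delta}$. By Doob's inequality, the probability that some subject has $\max_tW_t>z$ is at most $nC/z^2\to0$. We may thus replace $\xi_t$ by $\xi_t\mathbb 1\{W_t\le z\}$. These variables are martingale differences, and $\xi_t^2\le W_t\sum_{\bar s_t\notin\mathcal B_t}\omega_t\Delta_t^2$. Their sum has mean zero and, by Lemma 1, variance at most

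$$z\,E_Q\sum_t\mathbb 1\{\sigma\le t\}(V_{t+1}-V_t)^2=z\,E_Q(Y-V_\sigma)^2\le z\rho\to0.$$

The third term is therefore $o_P(n^{-1/2})$. Averaging over folds completes the proof. ∎

**Proof of Proposition 1.** Let $\check\omega_t$ and $\tilde\omega_t$ be the random weights just before and just after pruning at time $t$, with value zero for deleted sequences. Given $Z$, both have mean $\omega_t$.

Also given $Z$, the sum $\sum_{\bar s_t}\tilde\omega_tW_{t:\tau}$ is a martingale in $t$ that starts at $W_\tau$ and ends at $\tilde W$. This proves unbiasedness. Its increment at time $t$ has conditional variance

$$\sum_{\bar s_t}\check\omega_t(1/\tau-\check\omega_t)_+W_{t:\tau}^2,$$

whose expectation is at most $C_*/\tau$. Hence $E\tilde W^2\le2C_*$.

Each surviving sequence has weight at least $1/\tau$, and the total weight has mean one. The expected number of survivors at each time is thus at most $\tau$. ∎

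## S4 Minimax error (Theorem 1 and Corollary 1)

### S4.1 The upper bound

Use the true mechanism, $m'=0$, and $M=\lfloor N/(n\tau K)\rfloor$. The estimator is $P_n(Y\sum_{\mathcal B_\tau}\omega_\tau)$. Its variance is at most $C/n$, and its bias is at most $\rho$ by Theorem 4(a).

We have $\log M\sim\log N$. Theorem 3 applies with $R=B=1$ and some $\lambda\sim\log N/\{(1+\sqrt2)v\tau\}$. Then $\lambda\to0$ and $\lambda^2v\tau/2\sim x_N\to\infty$, so $\rho\le e^{-\{1-o(1)\}x_N}$.

### S4.2 A policy that hides its natural history

The lower bound has two stages. In the first, a policy maps very many natural sequences to one treatment sequence at little cost in overlap. In the second, it assigns treatments that depend on which of those sequences occurred.

Throughout, observed treatments are independent draws from $g$. For a string $u$ we write $g(u)=\prod_jg(u_j)$, and we extend $g$ additively to sets of strings of equal length. Constants depend only on $g$ unless stated otherwise.

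Let $\iota(s)=-\log g(s)+\sum_ag(a)\log g(a)$. For small $\gamma>0$, define a Markov kernel by

$$\psi(a\mid s)=\gamma g(a)\{\iota(s)-\iota(a)\}_+\qquad(a\ne s),$$

with the remaining mass at $a=s$. It occasionally replaces a treatment by a more common one.

Let $(S,A)$ have law $g(s)\psi(a\mid s)$, and let $r$ be the law of $A$. Put $D=\log\{g(A)/g(S)\}\ge0$ and $\chi(a)=E(e^{-D}\mid A=a)$. The net flow of probability into $a$ is $\gamma g(a)\sum_sg(s)\{\iota(s)-\iota(a)\}$, and $D=\iota(S)-\iota(A)$. Therefore

$$r(a)=g(a)\{1-\gamma\iota(a)\},\qquad ED=\gamma v,\qquad\sum_ar(a)\chi(a)=1-c_0\gamma,\tag{S3}$$

where $c_0=\sum_{s,a}g(s)\{g(a)-g(s)\}\{\iota(s)-\iota(a)\}_+$. This constant is positive because $g$ is not uniform. Also $\chi(a)=1-O(\gamma)$.

Draw a table $f$ with independent entries $f(\bar s_t)\sim\psi(\cdot\mid s_t)$, one for each nonempty string. Each realization defines a deterministic policy $d_t=f(\bar s_t)$. Call its total weight $W_t^f(\bar a_t)$. Define

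$$J_t=\prod_{u\le t}\frac{r(a_u)}{g(a_u)},\qquad\Phi_t=\prod_{u\le t}\chi(a_u).$$

We write $E_f$ for expectation over the table, and $E_r$ for expectation over independent $a_u\sim r$.

**Lemma S1.** *There is a constant $c_1$ such that, for all small $\gamma$ and every fixed $\bar a_t$,*

$$E_f\{W_t^f(\bar a_t)^2\}\le J_t^2\Big(1+c_1\gamma\sum_{j=0}^{t-1}\Phi_j/J_j\Big).$$

*Proof.* We have

$$\frac{W^f_{j+1}}{J_{j+1}}=\sum_{\bar s_j}\frac{\omega_j(\bar s_j)}{J_j}\,\Xi(\bar s_j),\qquad\Xi(\bar s_j)=\sum_s\frac{g(s)\mathbb 1\{f(\bar s_j,s)=a_{j+1}\}}{r(a_{j+1})}.$$

The variables $\Xi(\bar s_j)$ have mean one. They are independent of each other and of the entries of length at most $j$. Their variance is at most $c_1\gamma$, because each value of $\psi$ is within $O(\gamma)$ of zero or one.

Thus $W_j^f/J_j$ is a martingale that starts at one. Its increment from $j$ to $j+1$ has variance at most $c_1\gamma$ times

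$$E_f\sum_{\bar s_j}\frac{\omega_j(\bar s_j)^2}{J_j^2}=\prod_{u\le j}\sum_s\frac{g(s)^2\psi(a_u\mid s)}{r(a_u)^2}=\frac{\Phi_j}{J_j}.$$

Summing these variances proves the lemma. ∎

For a policy on $T$ timepoints without covariates, let $a(s)$ be the treatment sequence assigned to $s\in\mathcal A^T$, and let $\omega(s)=g(s)/g\{a(s)\}$.

**Lemma S2.** *Fix $\delta\in(0,1)$. Let $\gamma\to0$ and $\gamma^2T\to\infty$, and put $x=\gamma^2vT/(6+4\sqrt2)$. There are deterministic policies on $T$ timepoints and sets $\mathcal S\subset\mathcal A^T$ such that*

$$\|W_T\|=e^{o(x)},\qquad g(\mathcal S)\ge e^{-x-o(x)},\qquad|\log\omega(s)+\gamma vT|\le\delta\gamma vT\quad(s\in\mathcal S).$$

*Proof.* Let $p=\sqrt2-1$, so that $1-2p=p^2$ and $1-p=p(1+p)$. Define $\mu$ by

$$e^{-(1+p)\mu}=\sum_ag(a)^pr(a)^{1-p}=1-p(1-p)\gamma^2v/2+O(\gamma^3).$$

Then $\mu=p^2\gamma^2v/2+O(\gamma^3)>0$ and $\mu T\sim x$. Under $r$, the process

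$$G_t=J_t^{-p}e^{(1+p)\mu t}$$

is a product of independent factors of mean one.

Set $\ell=x^{2/3}+\gamma^{1/2}x$, so that $\ell\to\infty$ and $\ell=o(x)$. Let $\zeta$ be the first $t\le T$ at which the assigned treatments satisfy $\log J_t>\ell+\mu t$, and let $\zeta=T$ if there is none. The policy assigns $f(\bar s_t)$ for $t\le\zeta$ and the natural value afterward. Whether $t\le\zeta$ depends only on $\bar a_{t-1}$, so this is a G-LMTP, and $W_T=W_\zeta^f$.

*Overlap.* For small $\gamma$ we have $r/g\le2$. Hence $J_\zeta\le2e^{\ell+\mu\zeta}$, and

$$J_\zeta=J_\zeta^{1+p}J_\zeta^{-p}\le(2e^\ell)^{\sqrt2}G_\zeta.$$

Apply Lemma S1 to each treatment sequence, change measure from $g$ to $r$, and use optional stopping for $G$. This gives

$$\begin{aligned}E_f\|W_T\|^2&\le E_r\Big\{J_\zeta\Big(1+c_1\gamma\sum_{j<\zeta}\Phi_j/J_j\Big)\Big\}\\&\le(2e^\ell)^{\sqrt2}\Big[1+c_1\gamma\sum_{j\ge0}\{E_r(G_1\Phi_1/J_1)\}^j\Big].\end{aligned}$$

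Now $G_1/J_1=1+(1+p)\gamma\iota(a_1)+O(\gamma^2)$ and $\sum_ar(a)\iota(a)\chi(a)=O(\gamma)$. By (S3), $E_r(G_1\Phi_1/J_1)=1-c_0\gamma+O(\gamma^2)$. The geometric series is $O(1/\gamma)$, and so

$$E_f\|W_T\|^2=O(e^{\sqrt2\ell}).\tag{S4}$$

*Probability of success.* Let $\mathcal T$ be the set of treatment sequences with $\max_{t\le T}|\log J_t-\mu t|\le\ell$. Let $\mathcal S$ contain the $s$ with $a(s)\in\mathcal T$ and $|\log\omega(s)+\gamma vT|\le\delta\gamma vT$. Stopping has no effect on sequences in $\mathcal T$, so $\mathcal S$ may be computed from the unstopped policy.

If $s$ is drawn from $g$ independently of $f$, the pairs $(s_t,f(\bar s_t))$ are independent copies of $(S,A)$. For the unstopped policy, $-\log\omega(s)$ is the sum of the corresponding copies of $D$.

Tilt this joint law by the density $G_T$. The pairs remain independent and identically distributed, and each is tilted by $G_1=1+p\gamma\iota(a_1)+O(\gamma^2)$. Under the tilted law:

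- The variable $\log J_1=-\gamma\iota(a_1)-\gamma^2\iota(a_1)^2/2+O(\gamma^3)$ has mean $(1-2p)\gamma^2v/2+O(\gamma^3)=\mu+O(\gamma^3)$ and variance $O(\gamma^2)$.
- The variable $D$, which is bounded and nonnegative, has mean $\gamma v\{1+O(\gamma)\}$ and variance $O(\gamma)$.

We have $\gamma^3T+\gamma\sqrt T=o(\ell)$ and $\gamma T\to\infty$. By the inequalities of Kolmogorov and Chebyshev, the event $s\in\mathcal S$ has tilted probability tending to one. On $\mathcal T$ we have $G_T\le e^{\mu T+p\ell}$. Undoing the tilt gives, eventually,

$$E_fg(\mathcal S)\ge\tfrac12e^{-\mu T-p\ell}.\tag{S5}$$

*Choice of one table.* The product $J_TG_T$ has mean one under $g$, and is at least $e^{2\mu T-\ell}$ on $\mathcal T$. Hence $g(\mathcal T)\le e^{-2\mu T+\ell}$. For every table, the Cauchy–Schwarz inequality gives

$$g(\mathcal S)\le Q(\bar A_T\in\mathcal T)\le\|W_T\|e^{-\mu T+\ell/2}.$$

By (S4),

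$$E_f[g(\mathcal S)\mathbb 1\{\|W_T\|>e^{3\ell}\}]\le e^{-\mu T-5\ell/2}E_f\|W_T\|^2=O(e^{-\mu T-\ell}).$$

This is negligible compared with (S5). Some table therefore has both $\|W_T\|\le e^{3\ell}$ and $g(\mathcal S)\ge e^{-\mu T-p\ell}/4$. Since $\|W_T\|\ge1$, the lemma follows. ∎

### S4.3 The lower bound

The term $cn^{-1/2}$ is the usual bound for a Bernoulli mean. It arises with the identity policy and an outcome independent of treatment.

For the other term, fix $\delta\in(0,1/4)$. Put $T=\lfloor(1-\delta)\tau\rfloor$, and choose $\gamma$ so that $\gamma vT=\log N/(1-2\delta)$. Then $\gamma\to0$ and $\gamma^2T\to\infty$. Fix the policy and the set $\mathcal S$ of Lemma S2, and reveal both to the estimator. We have

$$N^{-3}\le\omega(s)\le N^{-1-\delta}\quad(s\in\mathcal S),\qquad x\sim\frac{x_N}{(1-\delta)(1-2\delta)^2}=o(\log N).$$

Let $\pi=g(\mathcal S)$ and $\Gamma=40\|W_T\|^2/\pi$. Then $\Gamma\ge1$ and $\log\Gamma=O(x)$. Write $g_{\min}$ and $g_{\max}$ for the extreme values of $g$.

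**Step 1: the second stage.** Independently for each $s\in\mathcal S$, form a word $F(s)$ by drawing symbols from $g$ until, for the first time, $g\{F(s)\}\le\omega(s)/\Gamma$. Its length is $O(\log N)$, which is eventually below $\tau-T$.

The policy $d_F$ follows Lemma S2 up to time $T$. If the natural sequence $s=\bar s_T$ is in $\mathcal S$, it next assigns the symbols of $F(s)$. At all other later times it assigns the natural value.

Say that $s\in\mathcal S$ *hits* $z\in\mathcal A^\tau$ if $z$ begins with $a(s)$ followed by $F(s)$. If $a(s)=\bar z_T$, exactly one possible value of $F(s)$ produces a hit. Its probability $p_s(z)$ equals its $g$-probability, and

$$g_{\min}\,\omega(s)/\Gamma\le p_s(z)\le\omega(s)/\Gamma.\tag{S6}$$

The total weight of $d_F$ is

$$W^F(z)=\sum_{s\notin\mathcal S:\,a(s)=\bar z_T}\omega(s)+\sum_{s\in\mathcal S:\,a(s)=\bar z_T}\omega(s)\frac{\mathbb 1\{s\text{ hits }z\}}{p_s(z)}.$$

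The terms are independent, and $E_FW^F(z)=W_T(\bar z_T)$. By (S6), the term for $s\in\mathcal S$ has variance at most $\Gamma\omega(s)/g_{\min}$. Averaging over $z$ gives

$$E_F\|W^F\|^2\le\|W_T\|^2+\Gamma\pi/g_{\min}=:B_0=e^{o(x)}.$$

**Step 2: two priors.** Let $y_F(z)$ be the indicator that some $s$ hits $z$ under $F$. By (S6), $E_Fy_F(z)\le W_T(\bar z_T)/\Gamma$.

Let $L_1$ be Bernoulli, independent of the treatments, with mean $\nu=\min\{1,(C-1)/(20B_0)\}=e^{-o(x)}$. The policy is $d_F$ if $L_1=1$ and the identity otherwise. The outcome is $Y=L_1y_{F^*}(\bar A_\tau)$. Under prior 1, $F^*=F$. Under prior 0, $F^*$ is an independent copy of $F$.

Assumptions 1 and 3 always hold. Since $EW_\tau^2=1-\nu+\nu\|W^F\|^2$, Markov's inequality shows that Assumption 2 holds with probability at least $19/20$ under each prior.

Under prior 1, every natural sequence in $\mathcal S$ leads to $Y=1$ when $L_1=1$. Thus $\theta\ge\nu\pi$. Under prior 0, independence shows that the prior mean of $\theta$ is at most $\nu\|W_T\|^2/\Gamma=\nu\pi/40$. Thus $\theta\le\nu\pi/2$ with probability at least $19/20$.

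**Step 3: the priors cannot be distinguished.** One evaluation of the policy depends on at most one word $F(s)$. We may therefore assume that the estimator adaptively reads at most $N$ distinct words.

Condition on its random seed and on all observed covariates and treatments. These have the same law under both priors and are independent of $(F,F^*)$. Except with probability at most $n^2g_{\max}^T\to0$, the $n$ treatment sequences already differ in their first $T$ coordinates. Assume that they do.

For subject $i$, let $\mathcal S_i=\{s\in\mathcal S:a(s)=\bar A_{T,i}\}$ if $L_{1,i}=1$, and let $\mathcal S_i$ be empty otherwise. These sets are disjoint. Call $s\in\mathcal S_i$ a *match* if it hits $\bar A_{\tau,i}$ under $F$. By (S6), each $s$ is a match with probability at most $N^{-1-\delta}$. Let $\alpha_i$ be the probability that $\mathcal S_i$ contains a match.

A transcript consists of the outcomes $y_1,\ldots,y_n$ and the words $u_s$ that are read. It determines the set $\mathcal I$ of indices read. Under prior 0 its probability is

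$$\prod_{s\in\mathcal I}g(u_s)\prod_i\alpha_i^{y_i}(1-\alpha_i)^{1-y_i}.$$

Suppose that the transcript contains no match. Its probability under prior 1 is then the same expression with $\alpha_i$ replaced by $\alpha_i'$, the probability that $\mathcal S_i\setminus\mathcal I$ contains a match. We have $\alpha_i-N^{-\delta}\le\alpha_i'\le\alpha_i$. The likelihood ratio $\Lambda$ of prior 1 to prior 0 therefore satisfies

$$\Lambda\ge1-N^{-\delta}\sum_{i:\alpha_i>0}y_i/\alpha_i.$$

Under prior 0, each $y_i/\alpha_i$ has mean one, and a match is read with probability at most $N^{-\delta}$. The total variation distance between the laws of the transcript is the prior-0 mean of $(1-\Lambda)_+$. It is thus at most $(n+1)N^{-\delta}$, which tends to zero.

**Step 4: conclusion.** Consider the test $\mathbb 1\{\hat\theta\ge3\nu\pi/4\}$. By Step 3, its two error probabilities sum to $1-o(1)$. The three exceptional events in Step 2 have probabilities summing to at most $3/20$.

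Under one of the priors, therefore, Assumptions 1–3 hold and $|\hat\theta-\theta|\ge\nu\pi/4$ with joint probability eventually at least $1/3$. It follows that

$$\mathcal R(n,\tau,N)\ge\nu\pi/12\ge e^{-x-o(x)}.$$

Since $\delta$ can be arbitrarily small, Theorem 1 is proved. ∎

**Remark S1 (Randomized policies).** If a policy may toss private coins, Lemma S2 is not needed. Use the identity for $T=\lfloor\tau/2\rfloor$ timepoints, and let $s$ consist of $\bar s_T$ and $k=\lfloor c'\tau\rfloor$ fair coins. Choose $c'>0$ small enough that the words fit in the remaining time. Then $\omega(s)=2^{-k}$, $W_T=1$ and $\pi=1$, and $\Gamma$ and $\nu$ are constants. Steps 1–4 apply with $N2^{-k}$ in place of $N^{-\delta}$. The minimax error stays bounded away from zero whenever $\log(nN)=o(\tau)$.

### S4.4 Proof of Corollary 1

For part 1, the conditions of Theorem 1 hold, and $x_N\sim\kappa^2\log n/(6+4\sqrt2)$. The claim follows from $(1+\sqrt2)^2/(6+4\sqrt2)=1/2$.

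For part 2, enumeration has polynomial cost if $\tau=O(\log n)$. Otherwise, $\tau/\log n\to\infty$ along a subsequence, on which $\log(n\tau)=o(\sqrt{\tau\log n})$. Apply part 1 with $\kappa=1$, and use that $\mathcal R$ is nonincreasing in $N$.

For part 3, sufficiency follows from Theorem 1 after reducing $N$, if necessary, so that $\log N=o(\tau)$. For necessity, suppose that $\log N=O(\sqrt\tau)$ and $\mathcal R=\mathcal R(n,\tau,N)\to0$ along a subsequence. Choose $N'$ with

$$\log N'\sim\sqrt\tau\,\min\{\tau,\log(1/\mathcal R)\}^{1/4}.$$

Eventually $N'\ge N$, and Theorem 1 gives $\mathcal R\ge\mathcal R(n,\tau,N')\ge\exp\{-O(\sqrt{\log(1/\mathcal R)})\}$. This contradicts $\mathcal R\to0$. ∎

## S5 Explicit policies (Theorem 2)

We use the following consequence of the theorem of Goldreich and Levin (1989). If a one-way permutation exists, then for even $k$ there are a permutation $\Pi$ of $\{0,1\}^k$ and a predicate $\beta$, both computable in polynomial time, with this property. For uniform $U$, polynomial-size circuits distinguish $(\Pi(U),\beta(U))$ from $k+1$ uniform bits with only negligible advantage. Both distributions can be sampled efficiently, so a hybrid argument extends the property to polynomially many independent copies.

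Let $k$ be a large power of two, $T=8k^2$ and $\tau=T+k+1$. Treatment has probability $1/4$ at the first $T$ timepoints and $1/2$ afterward.

*First stage.* Use the table of §S4.2 without stopping, with $\gamma=4/(3k\log3)$. Then $\psi$ replaces a natural 1 by 0 with probability $1/k$ and makes no other change. Since $E_rJ_1=1+\gamma^2v$, Lemma S1 and (S3) give

$$E_f\|W_T\|^2\le e^{\gamma^2vT}(1+c_1/c_0)=:C_0,$$

and $C_0$ does not depend on $k$.

Let $\mathcal S$ be the set of natural sequences that undergo at least $k$ replacements. On $\mathcal S$ we have $\omega(s)\le3^{-k}$. Over random $f$ and $s$, the number of replacements is binomial with mean $2k$, so $E_fg(\mathcal S)\to1$.

Both expectations depend only on the joint laws of at most $2T$ table entries. We may therefore use a $2T$-wise independent table. Take a random polynomial of degree below $2T$ over the field with $2^{T+1}$ elements, and evaluate it at an injective encoding of $\bar s_t$. Replace a natural 1 when the first $\log_2k$ bits of the value are zero. Every such table has a circuit of polynomial size. By Markov's inequality, for large $k$ one of them has $\|W_T\|^2\le2C_0$ and $g(\mathcal S)\ge9/10$. Fix it.

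*Second stage.* Let $\mathsf e:\{0,1\}^T\to\{0,1\}^k$ be a uniformly random affine map over the two-element field. Its values are uniform and pairwise independent. If $s\in\mathcal S$, the policy assigns $(\Pi\{\mathsf e(s)\},\beta\{\mathsf e(s)\})$ at the last $k+1$ timepoints. Otherwise it assigns the natural values.

At a treatment sequence $(a,u,u')\in\{0,1\}^T\times\{0,1\}^k\times\{0,1\}$, the total weight is at most $W_T(a)+2X$, where

$$X=2^k\sum_{s\in\mathcal S:\,a(s)=a}\omega(s)\mathbb 1[\Pi\{\mathsf e(s)\}=u].$$

Pairwise independence and $\omega(s)\le2^{-k}$ give $E_{\mathsf e}X^2\le W_T(a)^2+W_T(a)$. Hence $E_{\mathsf e}\|W_\tau\|^2\le20C_0+8=:C$. Fix a map $\mathsf e$ with $\|W_\tau\|^2\le C$. Properties 1 and 2 now hold for any outcome law.

*The two laws.* Under $P_0$, let $Y$ be an independent fair coin, so that $\theta=1/2$. Under $P_1$, let

$$Y=\mathbb 1[A_\tau=\beta\{\Pi^{-1}(A_{T+1},\ldots,A_{T+k})\}],$$

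so that $\theta\ge g(\mathcal S)\ge9/10$.

Given $(u,u')\in\{0,1\}^k\times\{0,1\}$, form an observation as follows. Set $(A_{T+1},\ldots,A_{T+k})=u$, draw the other treatments from the design, and put $Y=\mathbb 1\{A_\tau=u'\}$. A uniform input gives a draw from $P_0$, and the input $(\Pi(U),\beta(U))$ gives a draw from $P_1$.

The circuit of the policy is the same in both cases and can be built into the distinguisher. For any estimator of polynomial size, the probabilities of $\{\hat\theta\ge7/10\}$ under the two laws therefore differ by $o(1)$. Property 3 follows. ∎
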